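# Strategyproof Lotteries can be Almost Optimal in Large Markets with Diffuse Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard strategyproof way to allocate indivisible goods without money is a *constrained serial dictatorship*, in which agents take turns and each picks a fixed number of goods. Under impartial culture, the best lottery over such rules can lose a quarter of the optimal expected welfare. We show that strategyproofness does not force this loss.

Suppose that $n$ agents draw rankings of $m$ goods independently from a common *diffuse* distribution. Examples are impartial culture, Plackett-Luce models with bounded weight ratio, and Mallows models with $\phi^m$ bounded away from zero. For every $\varepsilon>0$, once $n$ and $m/n$ exceed a (very large) constant, we construct a randomized ordinal mechanism with two properties. It is exactly strategyproof at every profile, in the stochastic dominance sense. It also gives each agent a $1-\varepsilon$ fraction of her first-best expected utility, for all scoring vectors at once.

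Both size conditions are needed. Under impartial culture, with $m\ge n\ge2$ and $m\to\infty$, the cost of strategyproofness vanishes if and only if $n\to\infty$ and $m/n\to\infty$.

## 1 Introduction

A designer who divides goods without money would like the outcome to be efficient and fair, and the agents to have no reason to lie. Characterization theorems suggest that the last wish leaves only *constrained serial dictatorships* (CSDs). For this reason, Bouveret, Gilbert, Lang and Méroué (2023) looked for the best CSD, given a distribution over rankings and a vector of scores. We return to the question behind their work: *how much expected welfare must be given up to obtain strategyproofness?*

If incentives are ignored, one should give each good to an agent who ranks it highest, breaking ties at random. Suppose that Ann ranks three goods $a\succ b\succ c$ and Bob ranks them $c\succ b\succ a$. Ann gets $a$, and gets $b$ with probability one half. By reporting $b\succ a\succ c$ she gets both for sure. This manipulation survives in large markets, because each of many distinct goods has only a few serious contenders.

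A CSD cannot be manipulated, but an early picker may take her twentieth choice although it is the favourite of a later one. For some scoring vectors, this limits CSDs to about $0.745$ of the optimum.

We prove that randomization removes the conflict when preferences are diffuse and both $n$ and $m/n$ are large. One exactly strategyproof mechanism is then within a factor $1-\varepsilon$ of the unconstrained ex ante optimum for utilitarian, egalitarian and Nash welfare, whatever the scoring vector (Theorem 1). Under impartial culture we also prove a converse: for large $m\ge n$, a constant fraction of welfare can be unavoidably lost if $n$ or $m/n$ is bounded (Theorem 2).

Each agent chooses from a menu computed from the reports of the others, so incentives are immediate. The difficulty is to make the choices compatible at *every* profile. In particular, two agents may have similar rankings, and neither menu is allowed to depend on this fact.

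Sections 2 and 3 give the background, the model and the main theorem. Section 4 builds the mechanism and proves that it is feasible. Section 5 bounds expected utilities, and Section 6 contains the negative results.

## 2 Related work

**Strategyproof allocation of indivisible goods.** Deterministic strategyproof mechanisms that are neutral and nonbossy are CSDs on several domains (Pápai, 2000, who also assumes efficiency; Babaioff and Manaker Morag, 2024). Budish and Cantillon (2012) document the welfare loss of random dictatorships in course allocation. Our way of evaluating mechanisms comes from Bouveret and Lang (2011) and Bouveret et al. (2023).

**Random valuations.** The closest work is by Halpern, Psomas and Zhang (2026). For i.i.d. values and many goods, they relate CSDs to prophet inequalities and obtain a deterministic strategyproof $0.745$-approximation of welfare. For two agents they show that $0.854$ is the best deterministic ratio. They reach $1-\varepsilon$ with Bayesian incentive compatibility.

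To our knowledge, $0.745$ was the best ratio guaranteed for large $n$ and all value distributions by any dominant-strategy mechanism, randomized or not. Corollary 1 raises it to $1-\varepsilon$, using randomization. Garg, Narayan and Shen (2025) obtain envy-freeness with high probability from a mechanism that is truthful in expectation.

**Quotas and large markets.** Jackson and Sonnenschein (2007) use quotas to approach efficiency in Bayesian equilibrium. Our quotas follow their idea. Hortala-Vallve (2010) shows limits of such linking in voting. When goods come in many copies, Hashimoto (2018) approximates efficient outcomes with exact incentives, and Azevedo and Budish (2019) study approximate incentives. Here every good is unique.

We also borrow the polymatroid greedy algorithm (Edmonds, 1970), the residual claimant (Green and Laffont, 1979), and the averaging over a cutoff used in shifting arguments (Baker, 1994).

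## 3 Preliminaries: the model

There are agents $[n]=\{1,\dots,n\}$ and a set $G$ of $m$ goods. Put $d=m/n$. Agent $i$ gives good $g$ the rank $\mathrm{rk}_i(g)$, and $T_i(r)$ is the set of her $r$ best goods. Rankings are drawn independently from a distribution $\Psi$, and $\pi_r(g)=\Pr[g\in T_i(r)]$. We write $I+k$ and $I-k$ for adding an agent to a set and removing one.

A *mechanism* maps each profile to shares $x_i(g)\ge0$ with $\sum_i x_i(g)\le1$. Good $g$ goes to $i$ with probability $x_i(g)$. The mechanism is *complete* if these sums always equal 1.

It is *strategyproof* if, at every profile and for every $r$, no misreport of $i$ increases her total share $x_i(T_i(r))$ of her true $r$ best goods. This is the stochastic dominance notion of Bogomolnaia and Moulin (2001). It means that the truth maximizes expected utility for every nonnegative additive valuation consistent with the ranking, whatever the others report.

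A scoring vector is a nonzero vector $s_1\ge\dots\ge s_m\ge s_{m+1}=0$. The expected utility of $i$ is
$$EU_i=\mathbb E\sum_g s_{\mathrm{rk}_i(g)}x_i(g)=\sum_r(s_r-s_{r+1})\,\mathbb E\,x_i(T_i(r)).$$
Define
$$\mathrm{opt}(r)=\frac1n\sum_g\big(1-(1-\pi_r(g))^n\big),\qquad U^*=\sum_r(s_r-s_{r+1})\,\mathrm{opt}(r).$$
Since $\sum_i x_i(T_i(r))\le|\bigcup_iT_i(r)|$, no mechanism has average expected utility above $U^*$. Giving each good to a random agent among those who rank it highest yields $U^*$ for everybody. Hence $U^*$ is the first-best value of the arithmetic mean, the minimum and the geometric mean of the $EU_i$, that is, of normalized utilitarian, egalitarian and Nash welfare.

**Definition 1.** $\Psi$ is *$\Lambda$-diffuse* if for all $r\le m/2$, $g\in G$ and $C\subseteq G$,
$$\frac1{\Lambda m}\le\Pr[\mathrm{rk}_i(g)=r]\le\frac\Lambda m\qquad\text{and}\qquad \operatorname{Var}|T_i(r)\cap C|\le\frac{\Lambda r|C|}m.$$

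**Proposition 1.** *A Mallows model with $\phi^m\ge1/\sigma$ is $\sigma^2$-diffuse. In particular, impartial culture (IC) is $1$-diffuse. If $m\ge4\sigma$, a Plackett-Luce model whose weights differ by a factor of at most $\sigma$ is $\sigma e^{2\sigma}$-diffuse.*

**Theorem 1.** *For all $\varepsilon>0$ and $\Lambda\ge1$ there is a constant $C_0$ with the following property. If $n\ge C_0$, $m\ge C_0n$ and $\Psi$ is $\Lambda$-diffuse, then some complete, anonymous, strategyproof mechanism satisfies*
$$\mathbb E\,x_i(T_i(r))\ge(1-\varepsilon)\,\mathrm{opt}(r)\quad\text{for all $i$ and $r$.}$$
*Thus $EU_i\ge(1-\varepsilon)U^*$ for every agent and every scoring vector.*

**Corollary 1.** *For every $\varepsilon>0$, if $n$ and $m/n$ are large enough, there is a mechanism for additive valuations that is truthful in expectation and has the following guarantee. For every distribution of i.i.d. nonnegative values with finite mean, it obtains a $1-\varepsilon$ fraction of the expected maximum utilitarian welfare. The mechanism does not depend on the distribution.*

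Proposition 1 and Corollary 1 are proved in Appendix A.

A *menu* is a monotone submodular function $f:2^G\to\mathbb R_+$ with $f(\emptyset)=0$. Given a reported ranking, the *greedy share* of $g$ is $f(S\cup\{g\})-f(S)$, where $S$ is the set of goods ranked above $g$.

**Lemma 1** (Edmonds, 1970). *For a fixed menu and every $r$, the true ranking maximizes the total greedy share of the agent's $r$ best goods.*

*Proof.* Take any report and any set $U$. By submodularity, the share of $g\in U$ is at most its marginal value with respect to the earlier goods of $U$. These values sum to $f(U)$. Equality holds when $U$ is a prefix of the report. ∎

## 4 Building the mechanism

The construction has three ideas.

1. Each agent has a quota on every class of goods, where the class records how highly her rivals rank the good. A typical agent fills these quotas with goods that she ranks higher than anyone else.
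2. An atypical agent may take goods that she should lose. The others can usually detect this, and their menus then omit the goods within her reach. A fractional CSD limits that reach.
3. Two agents may be atypical only in relation to each other. Their menus are shaped so that listing many goods of a rival removes almost all access to her remaining goods.

Fix $\varepsilon\le1/20$ and an integer $\Lambda$. We prove Theorem 1 with $13\varepsilon$ in place of $\varepsilon$. Constants depend only on $\varepsilon$ and $\Lambda$. We assume that $\min(n,d)$ is large, and $o(\cdot)$ refers to $\min(n,d)\to\infty$.

### Parameters

Let $h=\lfloor\varepsilon d/\Lambda\rfloor$ and $a=\varepsilon/(2\Lambda^2)$. Choose $L$ with $\sum_{u\ge L}e^{-au}\le\varepsilon/2$, and put $p=(1-e^{-a})(1-2\varepsilon)^L/2$. For an integer constant $C_1$, set
$$R_1=C_1h,\quad R_2=\lceil4\Lambda^2/\varepsilon\rceil R_1,\quad R_3=8\Lambda R_2,\quad M=\lceil8R_3/(pR_1)\rceil.$$

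A good $g$ is *crowded* in a set $I$ of agents if, for some $r\in\{R_1,R_2,R_3\}$, at least $(1+\varepsilon)n\pi_r(g)$ agents of $I$ have $g$ in their top $r$. It is *quiet* in $I$ if it would be uncrowded after adding one more agent, whatever her ranking.

Note that $M$ does not depend on $C_1$, and that $n\pi_r(g)\ge aC_1$ for $r\ge R_1$. By Chebyshev's inequality we can therefore choose $C_1$ so that
$$R_1\ge\frac{2Lh}p,\qquad \frac{\Lambda Md}{R_2}\le\frac\varepsilon2,\qquad n\pi_{R_2}(g)\ge\frac2\varepsilon,\qquad \Pr[g\text{ is not quiet in }[n]-i]\le\frac{\varepsilon p}{4\Lambda}.\tag{1}$$

Next, let
$$K=\frac{2R_3}h,\quad J=\Big\lceil\frac{6(K+1)^2}\varepsilon\Big\rceil,\quad R_4=(J+5)R_3,\quad \Delta=\frac{\varepsilon ph}{12L},\quad \eta=\frac\varepsilon{2K},\quad \beta=\frac{\ln(1/\eta)}\Delta.$$
A good that is uncrowded in $I$ is in the top $R_3$ of at most $K$ agents of $I$. Choose an integer constant $N$ such that $q=2KR_1/N$ satisfies $(K+1)K\beta q\le\varepsilon/2$. Split the agents into $N$ fixed *groups* of size at most $2n/N$.

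Finally, let $M_0=0$ and
$$\theta_1=\min\Big\{\frac\Delta3,\frac h{NL2^N},\frac{pR_1}{2M}\Big\},\qquad M_j=\Big\lceil\frac{6(M_{j-1}+3)R_4}{\theta_j}\Big\rceil,\qquad \theta_{j+1}=\frac{\theta_j}{3M_j}.$$
All the $R_u$, the $\theta_j$ and $\Delta$ are constant multiples of $h$.

### Classes and quotas

Let $i\in I$. For $i$ in $I$, a good $g$ has two labels:

- Its *class* is the largest $t\in\{0,\dots,L\}$ such that no agent of $I-i$ has $g$ in her top $th$.
- Its *signature* $A$ is the set of groups containing an agent $k\in I-i$ with $g\in T_k(R_3)$.

When $I$ is not mentioned, it is $[n]$. Agent $i$ *wins* $g$ if $g\in T_i(th)$, where $t$ is the class of $g$ for $i$. At most one agent wins each good.

Let $X_i^I(r,t,A)$ count the goods of $T_i(r)$ that are quiet in $I-i$ and have class $t$ and signature $A$. Put $\mu_i=\mathbb EX_i^{[n]}$ and
$$\mathrm{dev}_i(I)=\max_{r\in\{h,2h,\dots,Lh,R_1,R_3\}}\ \sum_{t,A}\big|X_i^I(r,t,A)-\mu_i(r,t,A)\big|.$$
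Adding an agent $k$ affects only the goods of $T_k(R_3)$. So it changes $\mathrm{dev}_i$ by at most $2|T_i(R_3)\cap T_k(R_3)|$.

Let $y_u(g)$ be the probability that no rival of $i$ has $g$ in her top $uh$. For $uh\le m/2$, a given rival ranks $g$ in $((u-1)h,uh]$ with probability between $a/(n-1)$ and $\varepsilon/n$. By independence,
$$y_u\le e^{-a}y_{u-1}\quad(uh\le m/2),\qquad y_u\ge(1-2\varepsilon)y_{u-1}\quad(u\le L).\tag{2}$$
Thus $g$ has each class $t\in[L]$ with probability at least $2p$. With (1), this gives
$$\sum_A\mu_i(r,t,A)\ge pr\qquad(t\in[L]).\tag{3}$$

The *quotas* are $Q_t=\sum_A\mu_i(th,t,A)-2\Delta$ for $t\in[L]$. They do not depend on $i$, and $ph/2\le Q_t\le Lh-2\Delta$. Let $Q=(1-4\varepsilon)\sum_tQ_t$. An agent wins at most $d$ goods on average, so $Q\le(1-4\varepsilon)d$.

### A fractional serial dictatorship

Let $w(g)=1/\big((1+\varepsilon)n\pi_{R_2}(g)+2\big)$. Then $4d/R_3\le w(g)\le\Lambda d/R_2$.

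The following process is run on a set $I$ of agents. Each good starts with stock 1, and the agents come in order of index. Agent $i$ is *offered* $o_i(g)=\min\{w(g),\text{stock of }g\}$ of each good. She reserves these offers in the order of her ranking until she holds exactly $Q$.

The total stock never falls below $4\varepsilon m$. Since $o_i(g)\ge w(g)\cdot\text{stock}$ and $n$ is large, the offers to each agent total at least $(J+5)Q$.

A good is *short* for $i$ if $o_i(g)<w(g)$. Let $z^I(g)$ be the final stock. The *range* $Y_i^u(I)$ is the shortest prefix of $i$'s ranking whose offers total at least $uQ$.

**Lemma 2.** *Let $i\in I$, $k\notin I$ and $1\le u\le J+4$.*

1. *$z^{I+k}\le z^I$, and the differences sum to $Q$.*
2. *$Y_i^u(I)\subseteq Y_i^u(I+k)\subseteq Y_i^{u+1}(I)$.*
3. *$Y_i^u(I)$ has at most $uR_3/2$ goods that are not short for $i$. Every prefix with at least $uR_3/4$ such goods contains $Y_i^u(I)$.*
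4. *If $g$ is short for $i$ in $I$, then $z^I(g)\le z^{I-i}(g)<w(g)$.*

The proof is in Appendix B.

### Flags

For $0\le j\le J+3$ we define a set $B_j(I)$ of *flagged* agents and a set $D_j(I)$ of *suspect* goods. Both depend only on the rankings in $I$. Let $B_0(I)=\emptyset$ and
$$D_j(I)=\Big\{g:z^I(g)<\Big(1+\frac j{J+3}\Big)w(g)\Big\}\ \cup\bigcup_{i\in B_j(I)}Y_i^{j+1}(I).$$
For $j\ge1$, an agent $i\in I$ belongs to $B_j(I)$ if one of the following holds:

- (F1) $\mathrm{dev}_i(I)>\theta_j$;
- (F2) $|T_i(R_4)\cap T_k(R_4)|>\theta_j$ for some $k\in I-i$;
- (F3) $Y_i^{j+1}(I)\not\subseteq T_i(R_4)$;
- (F4) more than $\theta_j$ goods of $T_i(R_3)$ are uncrowded in $I$ and lie in $D_{j-1}(I)$.

By induction, both sets grow with $j$.

Suppose that $i\notin B_j(I)$ for some $j\ge1$. By (1), (F1) and (F4), $T_i(R_3)$ has at least $(1-\varepsilon)R_3-2\theta_1\ge R_3/2$ goods outside $D_0(I)$. These goods are not short, so Lemma 2 gives
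$$Y_i^2(I)\subseteq T_i(R_3).\tag{4}$$

### Menus

A good is *blocked* for $i$ at stage $j\in[J+3]$ if it is crowded in $[n]-i$, or if it lies in $Y_k^2([n]-i)$ for some $k\in B_j([n]-i)$. Otherwise it is *open*. A blocked good stays blocked at later stages.

Fix $i$ and $j\in[J]$. For $t\in[L]$, the *cell* $G_{t,A}$ consists of the open goods of class $t$ and signature $A$. Its *cap* is $\kappa_{t,A}=\mu_i(R_1,t,A)+\theta_1$. Define
$$\rho_{ij}(S)=\sum_{t=1}^L\min\Big\{Q_t,\ \sum_A\min\{\kappa_{t,A},|S\cap G_{t,A}|\}\Big\}.$$
Sums and truncations of menus are menus, so $\rho_{ij}$ is a menu. Its marginal values are at most 1. We say that $S$ *fills* class $t$ if the $t$-th term equals $Q_t$.

Let $V_\gamma$ be the set of goods whose signature contains group $\gamma$. The purpose of the caps is to give this set a small value:
$$\rho_{ij}(V_\gamma)\le\sum_{t}\sum_{A\ni\gamma}\kappa_{t,A}\le R_1\cdot\frac{2n}N\cdot\frac{\Lambda R_3}m+L2^N\theta_1\le q.\tag{5}$$

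Now declare each open good a *trigger*, independently with probability $\beta$. Let $\overline S$ be the union of $S$ and all sets $V_\gamma$ such that $\gamma$ is in the signature of a trigger in $S$. For each choice of triggers, $S\mapsto\overline S$ preserves unions, so $S\mapsto\rho_{ij}(\overline S)$ is a menu. Hence so is
$$f_{ij}(S)=\min\big\{Q,\ (1-4\varepsilon)\,\mathbb E\rho_{ij}(\overline S)+o_i(S)\big\}.$$
Here the expectation is over triggers, and $o_i$ comes from the process on $[n]$.

> **Algorithm 1.** Give each agent $i$ her greedy shares from the menu
> $$f_i=\frac1{(1+\varepsilon)J}\sum_{j=1}^Jf_{ij}.$$

Triggers and stages are averaged out in this formula, and are never drawn. The menu $f_i$ does not depend on the report of $i$, so Lemma 1 gives strategyproofness. We must show that the shares can be delivered.

### Feasibility

**Proposition 2.** *At every profile, Algorithm 1 satisfies $\sum_ix_i(g)\le1$ for every good $g$.*

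The proof relies on a counting observation and two lemmas.

**Observation 1.** *Let $x>0$, and let $M'\ge2|F|/x$ be a positive integer. A family of subsets of $F$, each of size at least $x$ and with pairwise intersections at most $x/M'$, has fewer than $M'$ members.*

Indeed, $M'$ members would cover at least $M'x-(M'-1)x/2>|F|$ elements.

The first lemma, proved in Appendix B, says that one agent has little effect on the flags.

**Lemma 3.** *Let $k\notin I$ and $j\le J+2$. Then $B_j(I)\subseteq B_{j+1}(I+k)$. Moreover, at most $M_j$ agents of $I$ lie in $B_j(I+k)\setminus B_{j+1}(I)$.*

The second says that an agent who looks typical to a rival has few of her good options blocked.

**Lemma 4.** *Let $i\ne k$, $j\in[J]$ and $i\notin B_{j+3}([n]-k)$. Let $Z_k$ be the set of goods of $Y_k^2([n])$ that are not short for $k$. Among the goods of $T_i(R_1)$ that are quiet in $[n]-i-k$, at most $2\theta_1$ are both outside $Z_k$ and blocked for $i$ at stage $j$. If $k\notin B_j([n]-i)$, at most $2\theta_1$ of them are blocked in all.*

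*Proof.* These goods are uncrowded both in $[n]-i$ and in $[n]-k$. A blocked one therefore lies in $Y_l^2([n]-i)\subseteq Y_l^2([n])$ for some $l\in B_j([n]-i)\subseteq B_{j+1}([n])$. There are three cases.

- If $l=k$, the good lies in $Z_k\cup D_0([n]-k)$ by Lemma 2(4). This case cannot occur when $k\notin B_j([n]-i)$.
- If $l\in B_{j+2}([n]-k)$, the good lies in $Y_l^3([n]-k)\subseteq D_{j+2}([n]-k)$.
- Otherwise $l$ is one of at most $M_{j+1}$ agents, by Lemma 3. Since (F3) fails for $l$, the good lies in $Y_l^3([n]-k)\subseteq T_l(R_4)$.

As (F4) fails for $i$, at most $\theta_{j+3}$ of the goods considered lie in $D_{j+2}([n]-k)$, which contains $D_0([n]-k)$. As (F2) fails for $i$, the third case covers at most $M_{j+1}\theta_{j+3}\le\theta_1$ goods. ∎

*Proof of Proposition 2.* Fix a profile and a good $g$. The *load* at stage $j$ is the sum of the greedy shares of $g$ under the menus $f_{ij}$. We show that the average load over $j\in[J]$ is at most $1+\varepsilon$.

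Let $S_i$ be the set of goods that $i$ ranks above $g$, and let $v_i$ be the amount of $g$ that she reserves. Her share is at most $(Q-o_i(S_i))^+$. So only the agents of $I_g=\{i:g\in Y_i^1([n])\}$ get a share. Define the *direct share*
$$e_i=\mathbb E\big[\rho_{ij}(\overline{S_i}\cup\{g\})-\rho_{ij}(\overline{S_i})\big]\le1.$$
If $g$ is blocked for $i$, her share is at most $v_i$. If $g$ is open, its signature has at most $K$ groups. By (5), her share is then at most
$$(1-4\varepsilon)(e_i+K\beta q)+v_i\le2.\tag{6}$$

If $g$ is blocked for all of $I_g$, the load is at most $\sum_iv_i\le1$.

Suppose instead that $g$ is open for some $k\in I_g$. Every other $i\in I_g$ has $g\in Y_i^2([n]-k)$, so $i\notin B_j([n]-k)$. By (4), $g\in T_i(R_3)$. Since $g$ is uncrowded in $[n]-k$, we get $|I_g|\le K+1$.

Call stage $j$ *critical* if, for some agent of $I_g$, the good is open at stage $j$ and blocked at stage $j+3$. There are at most $3(K+1)$ critical stages, each with load at most $2(K+1)$. They contribute at most $\varepsilon$ to the average.

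It remains to bound the load by 1 at a noncritical stage $j$ at which $g$ is open for some $k\in I_g$. For every such $k$, the good is still open at stage $j+3$. Hence
$$i\notin B_{j+3}([n]-k)\quad\text{for all }i\in I_g-k.\tag{7}$$

We use one fact twice. Take $i\in I_g-k$ and a set of goods in $T_i(R_1)\setminus T_k(R_3)$ that are open for $i$, quiet in $[n]-i-k$, and of class $t$ for $i$ in $[n]-k$. Adding $k$ changes neither their class nor their signature. Since $\mathrm{dev}_i([n]-k)\le\theta_1$, they exceed no cap. So *if there are at least $Q_t$ of them, they fill class $t$.*

*Step 1: at most one direct share exceeds $\eta$.* Suppose that $g$ is open for two agents $i,k\in I_g$. One of them, say $i$, does not win $g$. We show that $e_i\le\eta$.

Let $t$ be the class of $g$ for $i$. If $t=0$, then $e_i=0$. Otherwise $T_i(th)\subseteq S_i$. Consider the goods of $T_i(th)$ that are quiet in $[n]-i-k$ and have class $t$ in $[n]-k$. By (7), there are at least $Q_t+2\Delta-\theta_1$ of them. We have $k\notin B_j([n]-i)$, because $g$ is open for $i$. So by Lemma 4, at least $Q_t+\Delta$ of these goods are open.

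If at most $\Delta$ of the open ones lie in $T_k(R_3)$, then $S_i$ fills class $t$ and $e_i=0$. Otherwise, one of those in $T_k(R_3)$ is a trigger with probability at least $1-(1-\beta)^\Delta\ge1-\eta$. In that event $\overline{S_i}\supseteq T_k(R_3)$, and this set contains $g$. Hence $e_i\le\eta$.

*Step 2: the agents with a positive share reserve at most $\varepsilon$ of $g$.* Fix $k$ as in (7), and let $i\ne k$ have a positive share. Then either $g\in T_i(R_1)$, or $T_i(R_1)$ fails to fill some class $t$. Since $g$ is uncrowded in $[n]-k$, the first case covers at most $2\Lambda R_1/d$ agents.

In the second case, let $F=T_k(R_3)\cup Z_k$, so that $|F|\le2R_3$. By (3), Lemma 4 and (1),
$$|T_i(R_1)\cap F|\ge pR_1-3\theta_1-Q_t\ge pR_1/2.$$
By (7) and (F2), these sets pairwise intersect in at most $\theta_1\le pR_1/(2M)$ goods. Observation 1 shows that there are fewer than $M$ such agents. Counting $k$ as well, the amount reserved is at most
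$$\frac{\Lambda d}{R_2}\Big(\frac{2\Lambda R_1}d+M\Big)\le\varepsilon.$$

By (6) and the two steps, the load is at most
$$(1-4\varepsilon)\big(1+K\eta+(K+1)K\beta q\big)+\varepsilon\le(1-4\varepsilon)(1+\varepsilon)+\varepsilon\le1.\qquad∎$$

## 5 Bounding the expected utility of an agent

We now draw the profile from $\Psi$.

**Proposition 3.** *Algorithm 1 satisfies $\mathbb E\,x_i(T_i(r))\ge(1-12\varepsilon)\,\mathrm{opt}(r)$ for all $i$ and $r$.*

We need to know that flags are rare. This is proved in Appendix C.

**Lemma 5.** *We have $\Pr[\mathrm{dev}_i([n])>\theta_1]=o(1)$. For $I=[n]-i$, the expected number of goods of $D_J(I)$ that are uncrowded in $I$ is $o(m)$.*

*Proof of Proposition 3.* We have $x_i(T_i(r))=f_i(T_i(r))$, and $f_{ij}\ge(1-4\varepsilon)\rho_{ij}$ by monotonicity. So it suffices to show that $\mathbb E\rho_{ij}(T_i(r))\ge(1-7\varepsilon)\,\mathrm{opt}(r)$ for each $j\in[J]$.

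Since $n\pi_r(g)\le\varepsilon$ for $r\le h$,
$$\mathrm{opt}(r)\ge\min(r,h)/2.\tag{8}$$
By symmetry, $\mathrm{opt}(r)$ is at most the expected number of goods of $T_i(r)$ that no rival ranks strictly higher. A good that $i$ ranks in $((u-1)h,uh]$ has this property with probability at most $y_{u-1}$. By (2), the ranks beyond $Lh$ contribute at most
$$h\sum_{u\ge L}e^{-au}+me^{-a\lfloor m/(2h)\rfloor}\le\varepsilon h.$$

For $u\le L$, such a good is won by $i$ and quiet in $[n]-i$ with probability at least $y_u-\varepsilon p\ge(1-3\varepsilon)y_{u-1}$. With (8), it follows that $T_i(r)$ contains on average at least $(1-5\varepsilon)\,\mathrm{opt}(r)$ won and quiet goods.

Let $W$ be the set of those that lie outside $D_J([n]-i)$. They are open at stage $j$. The set $D_J([n]-i)$ is independent of the ranking of $i$. So by Lemma 5 and diffuseness, removing it costs $o(\min(r,Lh))$ in expectation. Discarding the event $\mathrm{dev}_i([n])>\theta_1$ also costs $o(\min(r,Lh))$. By (8), the two costs total at most $\varepsilon\,\mathrm{opt}(r)$.

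When $\mathrm{dev}_i([n])\le\theta_1$, the set $W$ exceeds no cap, and it has at most $Q_t+3\Delta$ goods of class $t$. If $r\le ph/2$, it exceeds no quota either, so $\rho_{ij}(W)=|W|$. Otherwise
$$|W|-\rho_{ij}(W)\le3L\Delta=\varepsilon ph/4\le\varepsilon\,\mathrm{opt}(r).$$
Since $\rho_{ij}(T_i(r))\ge\rho_{ij}(W)$, the claim follows. ∎

*Proof of Theorem 1.* Order the agents uniformly at random. Run Algorithm 1 on the first $n-1$, and give everything that remains to the last one, whose report is ignored. By Lemma 1 and Proposition 2, this mechanism is strategyproof, complete and anonymous.

An agent is last with probability $1/n\le\varepsilon$. The value $\mathrm{opt}(r)$ for $n-1$ agents is at least its value for $n$ agents. Proposition 3 thus gives the factor $1-13\varepsilon$. ∎

## 6 Limits of strategyproof mechanisms

Throughout this section, $\Psi$ is IC. The *ratio* of a mechanism for a scoring vector is $\sum_iEU_i/(nU^*)$. An upper bound on it also applies to normalized egalitarian and Nash welfare. The proofs are in Appendix D.

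**Serial dictatorships.** Let $\alpha^*\approx0.745$ be the constant of the i.i.d. prophet inequality. The next proposition restates in our model the connection found by Halpern et al. (2026).

**Proposition 4.** *Let $\alpha>\alpha^*$. If $n$ is large, and $m$ is large given $n$, there is a scoring vector for which every lottery over CSDs has ratio below $\alpha$.*

**Few agents, or few goods per agent.** The following bounds hold for all strategyproof mechanisms, including those that discard goods or depend on the scoring vector.

**Theorem 2.** *Let $n\ge2$ and $b_n=(n!)^2/(2n+1)!$. Under IC, every strategyproof mechanism satisfies the following.*

1. *If $m\ge4/b_n^2$, its ratio for the Borda vector $s_r=m+1-r$ is at most $1-b_n^2/4$.*
2. *If $m\ge\max(n,12)$, its ratio for the vector $(2,1,0,\dots,0)$ is at most $1-e^{-12}n/(24m)$.*

**Corollary 2.** *Consider a sequence of markets under IC with $m\ge n\ge2$ and $m\to\infty$. There are strategyproof mechanisms whose worst ratio over scoring vectors tends to 1 if and only if $n\to\infty$ and $m/n\to\infty$.*

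*Proof.* Sufficiency is Theorem 1. If either condition fails, apply Theorem 2 to a subsequence on which $n$ or $m/n$ is bounded. ∎

## 7 Discussion

First, the constant $C_0$ is enormous. Theorem 1 settles what strategyproofness permits in large markets, but it does not provide a practical replacement for CSDs. The right rate of convergence is open.

Second, the proof needs fractional shares, since feasibility holds only after averaging over stages and triggers. We do not show that the mechanism is a lottery over deterministic strategyproof mechanisms. Whether those can guarantee more than $\alpha^*$ for large $n$ remains open.

Third, diffuseness cannot simply be dropped. Suppose that everybody ranks the same $n\ge12$ goods first, in uniformly random order. The proof of Theorem 2(2) then applies with $m$ replaced by $n$, however many other goods there are.

Fourth, our guarantees are ex ante, like those of Bouveret et al. (2023). We claim neither envy-freeness nor Pareto efficiency of the realized allocation.

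## 8 Conclusion

We draw three lessons.

1. With randomization, strategyproofness leaves room for mechanisms that are substantially better than serial dictatorships.
2. In large markets with diffuse preferences, one such mechanism is almost optimal for all scoring vectors and all three welfare criteria.
3. Under IC with $m\ge n$, this requires both many agents and many goods per agent.

The table gives the best achievable ratio for the worst scoring vector, under IC with $m\ge n\ge2$ and $m\to\infty$.

| Mechanisms | Regime | Ratio |
|---|---|---|
| lotteries over CSDs | $m\to\infty$, then $n\to\infty$ | at most $\alpha^*+o(1)$ |
| all strategyproof | $n$ bounded | bounded away from 1 |
| all strategyproof | $m/n$ bounded | bounded away from 1 |
| all strategyproof | $n\to\infty$ and $m/n\to\infty$ | tends to 1 |

# Appendix

## A Omitted Proofs of Section 3

*Proof of Proposition 1.* **Mallows.** The probability of a ranking is proportional to $\phi$ raised to its Kendall distance from a reference ranking. Exchanging two goods changes this distance by less than $2m$. So for fixed $r$, the $m$ probabilities $\Pr[\mathrm{rk}_i(g)=r]$ are within a factor $\sigma^2$ of each other. They sum to 1, which gives the first condition.

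Number the goods along the reference ranking. If $T_i(r)=S$, there are $\sum_{g\in S}g-r(r+1)/2$ inversions between $S$ and its complement. Hence $\Pr[T_i(r)=S]$ is proportional to $\prod_{g\in S}\phi^g$.

Fix two goods, and let $E_u$ be the $u$-th elementary symmetric polynomial in the weights $\phi^g$ of the others. The covariance of their two membership indicators has the sign of $E_{r-2}E_r-E_{r-1}^2$. This is nonpositive by Newton's inequalities. So the variance of $|T_i(r)\cap C|$ is at most its mean, which is at most $\sigma^2r|C|/m$.

**Plackett-Luce.** Goods are drawn without replacement, in proportion to their weights. Each of the first $m/2$ draws selects a given remaining good with probability between $1/(\sigma m)$ and $2\sigma/m$. A good survives these draws with probability at least $(1-2\sigma/m)^{m/2}\ge e^{-2\sigma}$. This gives the first condition.

For the variance, reveal the draws one at a time. Let $G'$ be the set remaining before draw $u\le r$. Take an independent Plackett-Luce ranking of $G'$. Let $U$ be its first $r-u$ goods and $g'$ the next one.

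The restriction of a Plackett-Luce ranking to a subset is again Plackett-Luce. So, given that draw $u$ is $g$, the set $T_i(r)\cap G'$ is distributed as $U\cup\{g\}$ when $g\notin U$, and as $U\cup\{g'\}$ otherwise. The conditional mean of $|T_i(r)\cap C|$ is thus a term independent of $g$ plus some $\xi(g)\in[0,1]$, where $\xi(g)\le\mathbf 1[g\in C]+\Pr[g'\in C]$.

Each of the $r$ martingale increments therefore has variance at most $\mathbb E\xi\le4\sigma|C|/m$. Finally, $4\sigma\le\sigma e^{2\sigma}$. ∎

*Proof of Corollary 1.* Turn the reported values into rankings, breaking ties uniformly at random, and apply Theorem 1 for IC. This is truthful in expectation. The rankings follow IC and are independent of the sorted values.

Fix a threshold $v$, and let $z$ be the probability that a value exceeds $v$. An agent has $X\sim\mathrm{Bin}(m,z)$ goods above $v$, and her expected share of them is at least $(1-\varepsilon)\mathbb E\,\mathrm{opt}(X)$. We have $\mathrm{opt}(r)\ge d(1-e^{-r/d})$ and $\mathbb Ee^{-X/d}\le e^{-nz(1-1/(2d))}$. Hence
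$$\mathbb E\,\mathrm{opt}(X)\ge d\Big(1-\frac1{2d}\Big)(1-e^{-nz}).$$

The inequalities $(1-z)^n\ge e^{-nz}(1-nz^2)$ and $x^2\le e^x-1$ for $x\ge0$ give
$$1-(1-z)^n\le(1+1/n)(1-e^{-nz}).$$
The expected maximum welfare is the integral of $m(1-(1-z)^n)$ over $v$. Summing over agents and integrating, we obtain a ratio of at least $(1-\varepsilon)(1-\frac1{2d})/(1+\frac1n)$. Rescaling $\varepsilon$ completes the proof. ∎

## B Omitted Proofs of Section 4

*Proof of Lemma 2.* Suppose that an agent faces stock $z$ and ranks the set $S$ above $g$. She leaves
$$\Big(z(g)-\min\big\{w(g),(Q-o(S))^+\big\}\Big)^+$$
of $g$. This is nondecreasing in the vector $z$, because $o(S)$ is. Every agent removes exactly $Q$. So inserting $k$ lowers each later stock vector coordinatewise, by $Q$ in total. It lowers the offers to each agent by at most $Q$ in total. This proves (1) and (2).

Item (3) follows from $w(g)\ge4Q/R_3$. For (4), the stock of $g$ is below $w(g)$ after the predecessors of $i$. Their turns are the same in $I$ and in $I-i$. ∎

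*Proof of Lemma 3.* **First claim.** We show by induction that $B_j(I)\subseteq B_{j+1}(I+k)$ and $D_j(I)\subseteq D_{j+1}(I+k)$. For each $j$, the second inclusion follows from the first by Lemma 2. The first is trivial for $j=0$.

Let $i\in B_j(I)$ with $j\ge1$. If $|T_i(R_4)\cap T_k(R_4)|>\theta_{j+1}$, then (F2) flags $i$ in $I+k$. Otherwise, adding $k$ lowers $\mathrm{dev}_i$ by at most $2\theta_{j+1}$, and makes at most $\theta_{j+1}$ goods of $T_i(R_3)$ crowded. Since $\theta_j\ge3\theta_{j+1}$, conditions (F1) and (F4) carry over to stage $j+1$, the latter by the induction hypothesis. Conditions (F2) and (F3) carry over directly.

**Second claim.** Let $H_j=(B_j(I+k)\cap I)\setminus B_{j+1}(I)$ and $F_j=D_j(I+k)\setminus D_{j+1}(I)$. If $i\in B_{j+1}(I)$, then $Y_i^{j+1}(I+k)\subseteq Y_i^{j+2}(I)\subseteq D_{j+1}(I)$. So each good of $F_j$ is of one of three kinds.

- Its final stock drops by more than $w(g)/(J+3)$ when $k$ is added. By Lemma 2(1), there are at most $R_4$ such goods.
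- It lies in $Y_k^{j+1}(I+k)$. It is then not short for $k$, by Lemma 2(4). So there are at most $R_4$ such goods.
- It lies in $Y_i^{j+1}(I+k)\subseteq Y_i^{j+2}(I)\subseteq T_i(R_4)$ for some $i\in H_j$.

Hence $|F_j|\le(|H_j|+2)R_4$.

We have $H_0=\emptyset$. Assume that $|H_{j-1}|\le M_{j-1}$, and let $i\in H_j$. The last inclusion above shows that (F3) does not flag $i$ in $I+k$. If (F1) or (F2) does, then $|T_i(R_4)\cap T_k(R_4)|\ge\theta_j/3$. If (F4) does, then $T_i(R_3)$ has more than $\theta_j-\theta_{j+1}$ goods in $F_{j-1}$.

In all cases, $T_i(R_4)$ has at least $\theta_j/3$ goods in $F_{j-1}\cup T_k(R_4)$, a set of size at most $(M_{j-1}+3)R_4$. For agents of $H_j$, the sets $T_i(R_4)$ pairwise intersect in at most $\theta_{j+1}=\theta_j/(3M_j)$ goods. Observation 1 gives $|H_j|\le M_j$. ∎

## C Omitted Proofs of Section 5

*Proof of Lemma 5.* Let $I=[n]-i$ and $l\in I$. We treat the four flag conditions in turn.

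**(F1).** Given the other rankings, $X_l^I(r,t,A)$ counts the goods of $T_l(r)$ in a fixed set. Its conditional variance is therefore $O(h)$. Changing one other ranking affects at most $2R_3$ goods, so it changes the conditional mean by $O(h^2/m)=O(h/n)$. By the Efron-Stein inequality, the total variance is $O(h+h^2/n)=o(h^2)$.

The mean differs from $\mu_l(r,t,A)$ by $O(h/n)$, and there are constantly many counts. So $\mathrm{dev}_l(I)\le\theta_{J+3}$ with probability $1-o(1)$. The same argument applies to $\mathrm{dev}_i([n])$, which proves the first claim.

**(F2).** Given the ranking of $l$, the mean and the variance of $|T_l(R_4)\cap T_k(R_4)|$ are both $O(h/n)$. This size thus exceeds $\theta_{J+3}$ with probability $O(1/(hn)+1/n^2)$. The sum over $k$ is $o(1)$.

**(F3) and low stocks.** Say that $l$ *overflows* if $Y_l^1(I)\not\subseteq T_l(R_2)$ or $Y_l^{J+4}(I)\not\subseteq T_l(R_4)$. Call her turn *calm* if at most $\varepsilon m/\Lambda$ goods are short for her. Her ranking is independent of the earlier turns.

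At a calm turn, she overflows with probability $o(1)$, for two reasons.

- By (1), $\pi_{R_2}(g)w(g)\ge(1-2\varepsilon)/n$. So the total $w$-weight of the goods of $T_l(R_2)$ that are not short has mean at least $(1-3\varepsilon)d\ge Q+\varepsilon d$. Writing $w(g)=\int_0^1\mathbf 1[w(g)>x]\,dx$ shows that its standard deviation is at most $\sqrt{\Lambda R_2}=o(d)$.
- The number of short goods in $T_l(R_4)$ has mean at most $\varepsilon R_4$ and variance $O(h)$. When this number is at most $R_4/2$, Lemma 2(3) gives $Y_l^{J+4}(I)\subseteq T_l(R_4)$.

Now consider the moment when the stock of a good $g$ first falls below $2w(g)$. By then, more than $(1+\varepsilon)n\pi_{R_2}(g)$ agents have reserved part of it, and it was short for none of them. So either $g$ is crowded in $I$, or one of these agents overflows. By Lemma 2(3), each overflowing agent accounts for at most $R_3$ goods in this way.

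The number of crowded goods has mean at most $\varepsilon m/(4\Lambda)$ by (1). Its variance is $O(nh^2)=o(m^2)$ by the Efron-Stein inequality. With Markov's inequality, it follows that both statements below hold with probability $1-o(1)$:

- at most $\varepsilon m/(2\Lambda)$ goods are crowded;
- at most $\varepsilon m/(2\Lambda R_3)=\Theta(n)$ agents overflow at calm turns.

In that event, induction along the order shows that all turns are calm. Therefore, in expectation, $o(n)$ agents overflow and $o(m)$ uncrowded goods have $z^I(g)<2w(g)$. In particular, (F3) flags $o(n)$ agents in expectation.

**(F4).** Let $\delta_j$ be the expected number of uncrowded goods in $D_j(I)$. An uncrowded good is in the top $R_3$ of at most $K$ agents, so
$$\mathbb E|B_j(I)|\le o(n)+K\delta_{j-1}/\theta_j.$$
By Lemma 2(3) and (4), we also have $\delta_j\le o(m)+R_4\,\mathbb E|B_j(I)|$. We start from $B_0(I)=\emptyset$, and the number of stages is constant. Induction gives $\delta_J=o(m)$. ∎

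## D Omitted Proofs of Section 6

*Proof of Proposition 4.* Let $V_n(F)$ be the optimal stopping value for $n$ independent draws from $F$. Hill and Kertz (1982) and Kertz (1986) show that, for $\alpha>\alpha^*$ and all large $n$, some $F$ on $[0,1]$ has $V_n(F)$ below $\alpha$ times the expected maximum.

Take the scores to be equally spaced quantiles of $F$, and let $F_m$ be the uniform distribution on them. The stopping value and the expected maximum for $F_m$ converge to those for $F$ as $m\to\infty$.

Fix a CSD and a good. In picking order, the agents' scores for this good are independent draws from $F_m$. Whether an agent takes it depends only on her ranking and the earlier ones. So its expected contribution is at most $V_n(F_m)$, while its first-best contribution is the expected maximum. Lotteries follow by averaging. ∎

*Proof of Theorem 2(1).* The argument is in the spirit of the budget-balance impossibility of Green and Laffont (1979). We introduce a correlation that is invisible in the reports of any $n-1$ agents.

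Run the mechanism on the rankings induced by values in $[0,1]$. Let $u$ be a profile of independent uniform values, and let $\lambda$ be the expected loss per good:
$$m\lambda=\mathbb E\sum_g\Big(\max_iu_{ig}-\sum_iu_{ig}x_i(g)\Big).$$

Let $\delta=2b_n<1$. Draw a second profile $v$ with independent goods, each having joint density $1-\delta\prod_i(1-2v_{ig})$. Then $\Pr[\max_iv_{ig}\le z]=z^n-\delta z^n(1-z)^n$. Since $b_n=\int_0^1z^n(1-z)^n\,dz$, the expected maximum is $\frac n{n+1}+\delta b_n$.

For each $i$, the values $v_{-i}$ are independent and uniform. Given them, $v_{ig}$ has distribution function $z-\delta c_{ig}z(1-z)$, where $c_{ig}=\prod_{k\ne i}(1-2v_{kg})$. Agent $i$ could report the image $u_{ig}$ of $v_{ig}$ under this function. The reported profile would then be distributed as $u$. Since $|v_{ig}-u_{ig}|\le\delta/4$, we have
$$v_{ig}\ge u_{ig}+\delta\psi_{ig}-\delta^2/4,\qquad\text{where }\ \psi_{ig}=u_{ig}(1-u_{ig})\prod_{k\ne i}(1-2u_{kg}).$$

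No agent gains from this misreport. Summing over agents,
$$m\Big(\frac n{n+1}+\delta b_n\Big)\ge\mathbb E\sum_{g,i}(u_{ig}+\delta\psi_{ig})\,x_i(g)-\frac{m\delta^2}4,\tag{9}$$
where the shares are those at $u$.

Fix $g$, and let $k$ maximize $u_{kg}$. For $y,z\in[0,1]$,
$$y(1-y)(1-2z)-z(1-z)(1-2y)=(y-z)\big(yz+(1-y)(1-z)\big),$$
and the last factor lies in $[0,1]$. So $\psi_{kg}-\psi_{ig}\le u_{kg}-u_{ig}$ for all $i$. Also $\psi_{kg}\le u_{kg}$, which covers any unallocated share. Hence
$$\psi_{kg}-\sum_i\psi_{ig}x_i(g)\le u_{kg}-\sum_iu_{ig}x_i(g).$$

Moreover, $\mathbb E\psi_{kg}=n\int_0^1z^n(1-z)^n\,dz=nb_n$. Inequality (9) now yields
$$(1+\delta)\lambda\ge\delta(n-1)b_n-\delta^2/4\ge b_n^2,$$
so $\lambda\ge b_n^2/2$.

The rankings induced by $u$ follow IC. Given them, the good of rank $r$ has expected value $(m+1-r)/(m+1)$. The expected Borda welfare of the mechanism is thus $m(m+1)(\frac n{n+1}-\lambda)$, while $nU^*\ge m^2\frac n{n+1}$. The ratio is at most $(1+1/m)(1-b_n^2/2)\le1-b_n^2/4$. ∎

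*Proof of Theorem 2(2).* The *loss* on a good is the highest score given to it minus its contribution to welfare. Let $\ell_i(P)$ be the total loss on the first two goods of $i$ at profile $P$. Let $P^i$ be the profile in which $i$ exchanges these two goods.

Let $\mathcal E_{ik}$ be the event that $i$ and $k$ have different first goods and the same second good $g$, and that nobody else has any of these three goods in her top two. Then
$$\Pr[\mathcal E_{ik}]\ge\frac1{2m}\Big(1-\frac6m\Big)^{n-2}\ge\frac{e^{-12}}{2m}.$$

Let $P\in\mathcal E_{ik}$. At $P^i$, the score of $i$ for each of her first two goods exceeds every other agent's score by at least 1. Her total share of them is thus at least $2-\ell_i(P^i)$. By strategyproofness, the same bound holds at $P$. So $x_i(g)\ge1-\ell_i(P^i)$ at $P$, and likewise for $k$. Feasibility gives
$$\ell_i(P^i)+\ell_k(P^k)\ge1.$$

Call an agent *marked* if nobody else ranks her first good first, and nobody else has her second good in the top two. Marked agents have disjoint top pairs. If $P\in\mathcal E_{ik}$, then $i$ is marked at $P^i$. For fixed $i$ the events $\mathcal E_{ik}$ are disjoint, and $P\mapsto P^i$ preserves IC. Therefore
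$$\sum_{i\ne k}\Pr[\mathcal E_{ik}]\le2\,\mathbb E\sum_{i\text{ marked}}\ell_i(P)\le2\Big(nU^*-\sum_iEU_i\Big).$$
The left side is at least $e^{-12}n^2/(4m)$, and $nU^*\le3n$. The bound follows. ∎
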